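\documentclass[aps,preprint,amsmath]{revtex4}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\avg}[1]{\langle{#1}\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\begin{document}

\title{Sparse projective networks with hidden variables and no ageing percolate at zero threshold or with infinite order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A sparse network model can be made projective by letting it grow. We show that this choice constrains its percolation transition. Consider any projective process with a sparse thermodynamic limit in which the nodes carry i.i.d.\ hidden variables from an arbitrary space and draw, conditionally independently, a Poisson number of links or $m\ge2$ links. Suppose that, at equal hidden variables, older nodes are at least as attractive as younger ones. Then either the threshold $p_c$ is zero, or the fraction of nodes in large clusters at $p=(1+\eps)p_c$, $\eps\le1/9$, is at most $50\,\eps^{-3}e^{-\pi/\sqrt{2\eps}}$. The bound is the same for all these models, and the constant $\pi/\sqrt2$ is optimal. In this class a singularity $\exp[-\Theta(\eps^{-\nu})]$ occurs if and only if $\nu\ge1/2$. For kernels comparable to a product, under moment conditions, we find the exact constant in the exponent. This covers preferential attachment with fixed outdegree and degree exponent above three. A similar bound holds when uniformly random links are added to an arbitrarily dependent projective network whose clusters are finite and have convergent statistics.
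\end{abstract}

\maketitle

\section{Introduction}

Network science describes sparse networks by two kinds of models. Equilibrium ensembles have a fixed number of nodes and treat them symmetrically. Growing models add the nodes one at a time. For statistical use the first kind has the merit of being exchangeable, and the second of being projective, so that its predictions for a sample survive when the sample is enlarged \cite{SR}. A nonempty model with both properties is dense \cite{DJ}.

Kartun-Giles, Krioukov, Gleeson, Moreno and Bianconi \cite{KG} examined this impasse, following Refs.~\cite{KO,HLK}, and proposed a compromise. They built a projective process with hidden variables whose entropy and averaged connection probabilities are close to those of an uncorrelated ensemble, and they used it as a null model. Their proposal raises a general question. Can a good choice of hidden variables make a projective model behave like an equilibrium one, or does projectivity have macroscopic consequences of its own?

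Percolation is the natural test. In the usual equilibrium ensembles the giant component grows as a power of the relative distance $\eps$ from the threshold. In a series of solvable growing models it grows instead as $e^{-C/\sqrt\eps}$ \cite{CHKNS,DMS,Kim,KD}. This singularity has been derived one model at a time. Krapivsky \cite{Krapivsky} has recently called its universality puzzling, since any other power of $\eps$ in the exponent would seem admissible.

Here we derive the singularity from projectivity. We allow arbitrary hidden variables and arbitrary integrable connection kernels, and we assume that age is not a handicap in attracting links. Whenever the threshold is positive, the giant component obeys a single explicit bound that contains no parameter of the model. For instance, at $\eps=10^{-3}$ it holds a fraction less than $10^{-19}$ of the nodes. The power $1/2$ turns out to be the smallest possible one, and every larger power is realized by some model.

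The mechanism is the following. Projectivity makes the limiting model invariant under shifts of the logarithm of the arrival time. Confining a path to a window of length $L$ in this variable costs a factor $1-c/L^2$ per link, whatever the hidden variables along the path. At distance $\eps$ from the threshold, an infinite cluster must therefore leave a window of length of order $\eps^{-1/2}$, and the nodes beyond that window are exponentially rare.

Section~\ref{terms} defines the terms, and Sec.~\ref{known} reviews the known cases. Section~\ref{bound} proves the universal bound. Section~\ref{exact} gives the exact singularity for regular kernels and the set of possible exponents. Section~\ref{dep} treats networks with dependent links. Section~\ref{apps} applies the results to specific models, and Sec.~\ref{concl} concludes.

\section{Statistical terms}\label{terms}

\subsection{Projective processes with hidden variables}

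The nodes $1,2,\ldots$ carry independent hidden variables $\theta_i$ with law $\rho$ on a standard Borel space $\Omega$. Averages over $\rho$ are written $\avg{\cdot}$. On the same probability space we are given random numbers $p_{ij}\ge0$ for $i<j$. Conditionally on these data, links are drawn in one of two ways, indexed by $m\in\{2,3,\ldots,\infty\}$.
\begin{itemize}
\item If $m=\infty$, the pairs $i<j$ receive independent Poisson numbers of links with means $p_{ij}$.
\item If $m<\infty$, we require $\sum_{i<j}p_{ij}\le m$. Node $j$ has $m$ stubs. Each stub independently attaches to $i<j$ with probability $p_{ij}/m$, and otherwise stays unused.
\end{itemize}
The network $G_N$ is the subgraph induced by the first $N$ nodes. The process is \emph{projective} because the $p_{ij}$ do not depend on $N$.

Let $I_i=((i-1)/N,i/N]$. The process has a \emph{sparse limit} if there is an integrable kernel $\kappa(s,a;t,b)\ge0$, defined for $0<s<t\le1$ and $a,b\in\Omega$, such that
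\begin{equation}\label{lim}
\sum_{i<j\le N}\int_{I_i}\!ds\int_{I_j}\!dt\;\bigl|Np_{ij}-\kappa(s,\theta_i;t,\theta_j)\bigr|\longrightarrow0
\end{equation}
in probability. The average degree then tends to a constant. Outside Sec.~\ref{dep}, a \emph{process} always means a projective process with a sparse limit.

\subsection{Ageing}

A process has \emph{ageing exponent at most} $\omega\ge0$ if $s^{-\omega}\kappa(s,a;t,b)$ is nonincreasing in $s\in(0,t)$ for all $a,t,b$. When $\omega=0$ we say that it has \emph{no ageing}.

This case includes every rule under which a newcomer looks only at hidden variables and ignores labels, since then $\kappa$ does not depend on $s$. It also includes rules that favour old nodes, such as linear preferential attachment.

\subsection{The order parameter}

Keep each link independently with probability $p$. Let $P_k(p)$ be the limit in probability of the fraction of nodes of $G_N$ in clusters of size at least $k$. It exists by Lemma~\ref{local} below. Put
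\[
S(p)=\lim_{k\to\infty}P_k(p),\qquad \chi(p)=\sum_{k\ge1}P_k(p),\qquad p_c=\sup\{p\le1:S(p)=0\}.
\]
Thus $\chi$ is the mean size of the cluster of a random node in the limit. The largest cluster has at most $(S+o(1))N$ nodes. Equality holds for irreducible kernels when $m=\infty$ \cite{BJR,BJRcut}, and for preferential attachment \cite{HHR}.

When $0<p_c<1$ we write $p=(1+\eps)p_c$. The transition has \emph{infinite order} if $S=O(\eps^k)$ for every $k$. The notation $f\asymp g$ means that $f$ lies between two positive constant multiples of $g$.

\section{Percolation in relevant sparse network models}\label{known}

\subsection{Uncorrelated ensembles}

The ensemble associated in Ref.~\cite{KG} with hidden variables $\theta_i>0$ has $p_{ij}=2\theta_i\theta_j/(\avg\theta N)$. It is not projective. Its threshold is $\avg\theta/(2\avg{\theta^2})$. One has $S\asymp\eps$ if $\avg{\theta^3}<\infty$, and $S\asymp\eps^{1/(\gamma-3)}$ for a power law with exponent $3<\gamma<4$ \cite{BJR}.

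\subsection{Growing models}

Durrett and Kesten \cite{DK} found the connectivity threshold for kernels that are homogeneous of degree $-1$ and have no hidden variables. Infinite order was proved for uniform attachment in Refs.~\cite{BJR05,BR05}, and Riordan \cite{Riordan} obtained the constant in the exponent. The finiteness of the critical mean cluster size in such models is treated in Ref.~\cite{JR}.

The closest result to ours is that of Eckhoff, M\"orters and Ortgiese \cite{EMO}. They found the constant for preferential attachment with conditionally independent links and variable outdegree, building on the theory of killed branching random walks \cite{GHS}. For the standard model with $m\ge2$ links per node, Hazra, van der Hofstad and Ray \cite{HHR} determined the threshold. We know of no earlier proof of the order of its transition, and of no earlier bound that is uniform over hidden-variable models.

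We take from these works the reduction to a branching process and the use of trial functions. The sinusoidal profiles of Sec.~\ref{exact} are familiar from Refs.~\cite{Riordan,DS}. The new step is the estimate of Sec.~\ref{conf}, which separates the arrival time from the hidden variables and needs no eigenfunction or spectral gap.

\section{The universal bound}\label{bound}

\begin{theorem}\label{main}
Consider a process with $2\le m\le\infty$, ageing exponent at most $\omega$, and $p_c>0$.
\begin{itemize}
\item[(a)] If $p=(1+\eps)p_c\le1$ and $0<\eps\le1/9$, then
\[
S(p)\le 50\,\eps^{-3}\exp\Bigl[-\frac{\pi}{(1+2\omega)\sqrt{2\eps}}\Bigr].
\]
\item[(b)] If $m=\infty$ and $\omega=0$, then $\chi(p)\le8$ for all $p\le p_c$.
\end{itemize}
\end{theorem}

The constant in the exponent is optimal for every $\omega$, as shown in Sec.~\ref{prod}.

\subsection{Projectivity implies scale invariance}

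\begin{lemma}\label{scale}
The kernel of a process has, almost everywhere, the form
\begin{equation}\label{h}
\kappa(s,a;t,b)=(st)^{-1/2}\,h\bigl(\ln(t/s);a,b\bigr).
\end{equation}
Every integrable kernel of this form is the limit of a process with $m=\infty$.
\end{lemma}

\begin{proof}
For integrable $F$ we have, in probability,
\begin{equation}\label{lln}
\sum_{i<j\le N}\int_{I_i}\!ds\int_{I_j}\!dt\,F(s,\theta_i;t,\theta_j)\longrightarrow\int F .
\end{equation}
For step functions this is the law of large numbers. The general case follows by approximation, because the left side has $L^1$ norm at most $\|F\|_1$.

Fix a positive integer $z$. Apply Eq.~(\ref{lim}) at sizes $N$ and $zN$, keeping only the pairs $i<j\le N$. The same numbers $p_{ij}$ occur in both. The triangle inequality and Eq.~(\ref{lln}) give $\kappa(s/z,a;t/z,b)=z\kappa(s,a;t,b)$ almost everywhere. Hence $\sqrt{st}\,\kappa$ is invariant under rational dilations of $(s,t)$. These are dense, and Eq.~(\ref{h}) follows.

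For the converse, extend $\kappa$ to all $0<s<t$ by Eq.~(\ref{h}), and let $p_{ij}$ be the integral of $\kappa(s,\theta_i;t,\theta_j)$ over $(i-1,i]\times(j-1,j]$. Then $Np_{ij}$ is the average of the kernel over $I_i\times I_j$, and these averages converge in $L^1$.
\end{proof}

\subsection{The branching process}

Consider the following random tree. The root has type $(t,b)$ with law $dt\,\rho(db)$. A node of type $(s,a)$ has a Poisson process of younger children, with intensity $\kappa(s,a;t,b)\,dt\,\rho(db)$. Each of them has spent one stub on its parent. Each remaining stub of a node $(t,b)$ independently produces an older child, with subprobability law $m^{-1}\kappa(s,a;t,b)\,ds\,\rho(da)$. For $m=\infty$ the older children form a Poisson process of intensity $\kappa$.

\begin{lemma}\label{local}
The limit $P_k(p)$ exists. It is the probability that the cluster of the root in this tree has at least $k$ nodes.
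\end{lemma}

\begin{proof}
The argument is the standard one \cite{BJR}. The stub law has mass at most one by Eqs.~(\ref{lim}) and (\ref{lln}). Suppose first that $Np_{ij}=\kappa'(i/N,\theta_i;j/N,\theta_j)$, where $\kappa'$ is constant on the cells of a finite product partition and its stub law has mass less than one. There are then finitely many types, with convergent frequencies. Exploring the clusters of two random nodes for $k$ steps gives two independent copies of the tree with probability $1-o(1)$. So the mean converges and the variance tends to zero.

In general, choose such a $\kappa'$ within $\eta$ of $\kappa$ in $L^1$. To do so, average over cells, discard the cells that meet $s=t$, and shrink slightly. By Eqs.~(\ref{lim}) and (\ref{lln}), the two networks can be coupled to differ in $O(\eta N)$ links with high probability. One link changes the number of nodes in clusters of size at least $k$ by at most $2k$. Along a sequence $\eta\to0$ the offspring laws converge in total variation for almost every type. Hence so do the laws of the first $k$ generations.
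\end{proof}

We now use the logarithmic age $x=\ln(1/t)$. The root has law $e^{-x}dx\,\rho(da)$ on $x\ge0$. For functions on $\R\times\Omega$ define
\begin{align*}
(AF)(x,b)&=\int\rho(da)\int_0^\infty dy\;h(y;a,b)\,F(x+y,a),\\
(A^*F)(x,a)&=\int\rho(db)\int_0^\infty dy\;h(y;a,b)\,F(x-y,b).
\end{align*}
On functions that do not depend on $x$, the operator $A$ reduces to
\[
(Kf)(b)=\int K(a,b)f(a)\,\rho(da),\qquad K(a,b)=\int_0^\infty h(y;a,b)\,dy .
\]
With $r=1-1/m$, associate to any operator $B$ the block operator
\[
M(B)=\begin{pmatrix}B&B^*\\ rB&B^*\end{pmatrix}.
\]
Its first component refers to nodes with all stubs available, and its second to nodes that have spent one.

By Eq.~(\ref{h}), the mean offspring operator of the tree is $\mathcal Mf=e^{x/2}M(A)\bigl(e^{-x/2}f\one_{x\ge0}\bigr)$. Mark each child independently with probability $pf$, and let $\Phi f$ be the probability that some child is marked. The map $\Phi$ is monotone. Independence of the stubs and the union bound give
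\begin{equation}\label{Phi}
1-e^{-p\mathcal Mf}\le\Phi f\le p\mathcal Mf .
\end{equation}
The survival probabilities $u=(u_1,u_2)=\lim_n\Phi^n\one$ form the largest fixed point of $\Phi$. Therefore $g=e^{-x/2}u\,\one_{x\ge0}$ satisfies
\begin{equation}\label{g}
0\le g\le e^{-x/2}\one_{x\ge0},\qquad g\le pM(A)g,\qquad S=\iint e^{-x/2}g_1\,dx\,d\rho .
\end{equation}
Our upper bounds on $S$ use only Eq.~(\ref{g}). Our lower bounds use the following lemma.

\begin{lemma}\label{sub}
Let $0\le F\le1$ vanish outside $0\le x\le L$. If $pM(A)F\ge(1+\eta)F$ with $0<\eta\le1$, then
\[
S(p)\ge\frac\eta2\,e^{-L/2}\iint e^{-x/2}F_1\,dx\,d\rho .
\]
\end{lemma}

\begin{proof}
The function $f=\frac\eta2e^{(x-L)/2}F$ is at most $\eta/2$. Hence $\Phi f\ge1-e^{-(1+\eta)f}\ge f$. By monotonicity $u\ge f$.
\end{proof}

\subsection{The cost of confinement}\label{conf}

Let $J_\lambda$ denote convolution with $\frac\lambda2e^{-\lambda|x|}$. Its Fourier multiplier is $(1+\xi^2/\lambda^2)^{-1}$.

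\begin{lemma}\label{window}
Let $f\in L^2(\R)$ vanish outside an interval of length $L$, and put $q=\pi^2/(\lambda L+2)^2$. Then $\avg{f,J_\lambda f}\le\|f\|_2^2/(1+q)$. If $h\ge0$ is integrable on $(0,\infty)$ and $e^{\lambda y}h(y)$ is nondecreasing, then
\[
\|h*f\|_2\le(1+q)^{-1/2}\,\|h\|_1\|f\|_2 ,
\]
and the same holds for the reflection of $h$.
\end{lemma}

\begin{proof}
Let $\phi(x)=\cos(\xi x)\one_{|x|\le L/2}$. Direct integration gives, for $|x|\le L/2$,
\begin{equation}\label{cos}
\Bigl(1+\frac{\xi^2}{\lambda^2}\Bigr)J_\lambda\phi(x)=\phi(x)-e^{-\lambda L/2}\cosh(\lambda x)\Bigl[\cos\frac{\xi L}2-\frac\xi\lambda\sin\frac{\xi L}2\Bigr].
\end{equation}
Take $\xi=\lambda\sqrt q$, so that $\xi L/2=\pi/2-\sqrt q$. Then $\phi$ is positive on the interval, and the bracket equals $\sin\sqrt q-\sqrt q\cos\sqrt q\ge0$. Schur's test gives the first claim.

A nonnegative nondecreasing function is a positive mixture of step functions. So $h$ is the convolution of the density $\lambda e^{-\lambda y}\one_{y>0}$ with a positive measure of mass $\|h\|_1$. It follows that
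\begin{equation}\label{fourier}
|\hat h(\xi)|\le\|h\|_1\,(1+\xi^2/\lambda^2)^{-1/2}.
\end{equation}
Thus $\|h*f\|_2^2\le\|h\|_1^2\avg{f,J_\lambda f}$.
\end{proof}

Ageing exponent at most $\omega$ means exactly that $e^{\lambda y}h(y;a,b)$ is nondecreasing in $y$, with $\lambda=\omega+1/2$. Introduce the series
\[
Z(p)=\sum_{k\ge0}w_kp^k,\qquad w_k=\int\bigl(M(K)^k\one\bigr)_1\,d\rho\in[0,\infty],
\]
in which arrival times no longer appear.

\begin{lemma}\label{key}
Let $L>0$, let $q$ be as in Lemma~\ref{window}, and put $p'=p/\sqrt{1+q}$. Then
\[
S(p)\le\sqrt{1+q}\;e^{-L/2}\,Z(p').
\]
With $q=0$ this holds without any assumption on ageing.
\end{lemma}

\begin{proof}
We may assume $Z(p')<\infty$. Let $n_i(a)\le1$ be the $L^2$ norm of $g_i(\cdot,a)$ on $[0,L]$. Its norm on $(L,\infty)$ is at most $e^{-L/2}$.

Split $g$ into these two parts on the right of $g\le pM(A)g$. Take $L^2$ norms in $x$ at a fixed hidden variable, and move the norm inside the integral over $\Omega$ by Minkowski's inequality. Apply Lemma~\ref{window} to the first part and Young's inequality to the second. This gives
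\[
n\le p'M(K)\,n+p\,e^{-L/2}M(K)\one .
\]
Iterate $k$ times and integrate the first component:
\[
\avg{n_1}\le w_k(p')^k+\sqrt{1+q}\,e^{-L/2}\sum_{j=1}^kw_j(p')^j .
\]
The first term tends to zero as $k\to\infty$. The Cauchy--Schwarz inequality gives $S\le\avg{n_1}+e^{-L}$, and $w_0=1$ accounts for the last term. For $q=0$, use Young's inequality on both parts.
\end{proof}

\subsection{The threshold}

\begin{lemma}\label{thr}
For any process, if $S(p_0)=0$ then $Z(zp_0)\le(1-z)^{-2}$ for $0\le z<1$. Consequently $p_c$ is the smaller of $1$ and the radius of convergence of $Z$.
\end{lemma}

\begin{proof}
Assume $p_0>0$. Let $B$ have a bounded nonnegative kernel on a finite measure space, and let $\varrho(B)$ be the spectral radius of $M(B)$. By the Krein--Rutman theorem, if $\varrho(B)>0$ then it is an eigenvalue with a nonnegative eigenfunction. This eigenfunction is bounded, and its first component dominates its second. Put
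\[
H_p(B)=I-p(B+B^*)+\frac{p^2}mB^*B .
\]
Subtracting the two rows gives a version of the Ihara--Bass identity \cite{Bass}:
\begin{equation}\label{IB}
(I-pM(B))\binom{f_1}{f_2}=\binom ff\iff f_2=f_1-\frac pmBf_1\ \text{ and }\ H_p(B)f_1=f .
\end{equation}

Suppose that $p_0\varrho(B)\le1$. For $p<p_0$, Eq.~(\ref{IB}) shows that the self-adjoint operator $H_p(B)$ is onto, hence invertible. It is positive by continuity from $p=0$, so $H_{p_0}(B)\ge0$. The kernel of the first diagonal block of $M(B)^2$ dominates that of $rB^*B$. Hence $r\|B\|^2\le\varrho(B)^2$, and $p_0^2\|B\|^2/m\le1/(m-1)\le1$. Therefore
\begin{equation}\label{H}
H_{zp_0}(B)=zH_{p_0}(B)+(1-z)\Bigl(I-\frac{zp_0^2}mB^*B\Bigr)\ge(1-z)^2I .
\end{equation}

Now replace $h$ by $\min(h,n)\one_{y\le n}$, and call the resulting operators $A'$ and $K'$. Let $B_L$ be $A'$ restricted to $[0,L]\times\Omega$. If $p_0\varrho(B_L)>1$, its eigenfunction and Lemma~\ref{sub} would give $S(p_0)>0$. So Eq.~(\ref{H}) holds for $B_L$.

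Test this inequality on a function $f\in L^2(\rho)$ that does not depend on $x$. We have $B_Lf=K'f$ for $x\le L-n$. Dividing by $L$ and letting $L\to\infty$ gives
\begin{equation}\label{HK}
H_{zp_0}(K')\ge(1-z)^2I\qquad(0\le z<1).
\end{equation}
This forces $p_0\varrho(K')\le1$. Otherwise the eigenfunction would give, by Eq.~(\ref{IB}), a null vector of $H_p(K')$ at $p=1/\varrho(K')<p_0$. The Neumann series at $zp_0$ therefore converges, and the truncated version of $Z(zp_0)$ equals $\avg{\one,H_{zp_0}(K')^{-1}\one}\le(1-z)^{-2}$. Let $n\to\infty$ by monotone convergence.

Conversely, if $Z(p)<\infty$, then Lemma~\ref{key} with $q=0$ and $L\to\infty$ gives $S(p)=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

(a) Letting $p_0\uparrow p_c$ in Lemma~\ref{thr} gives $Z(zp_c)\le(1-z)^{-2}$. Choose
\begin{equation}\label{choice}
q=\frac{2\eps}{(1-\sqrt\eps)^2}\le\frac12,\qquad\text{that is,}\qquad\lambda L=\frac\pi{\sqrt{2\eps}}-\frac\pi{\sqrt2}-2>0 .
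\end{equation}
Then $p'=zp_c$ with $z=(1+\eps)/\sqrt{1+q}$, and
\begin{equation}\label{gap}
1-z\ge\frac{1-z^2}2=\frac{q-2\eps-\eps^2}{2(1+q)}\ge\frac{2\eps^{3/2}}{1+q}.
\end{equation}
Lemma~\ref{key} gives $S\le\frac14(3/2)^{5/2}\eps^{-3}e^{-L/2}$. The claim follows because $2\lambda=1+2\omega\ge1$ and $\frac14(3/2)^{5/2}e^{2+\pi/\sqrt2}<50$.

(b) For $m=\infty$, Eq.~(\ref{HK}) gives $2p_c\avg{f,Kf}\le\|f\|^2$ for all $f\ge0$. Write $J=J_{1/2}$ and $T=A+A^*$. We combine this bound with Plancherel's identity, Eq.~(\ref{fourier}), and the inequality $\sqrt v\le(1+v)/2$ at $v=(1+4\xi^2)^{-1}$. The result is
\[
p_c\,|\avg{F,TF}|\le\tfrac12\avg{F,(I+J)F}\le\|F\|^2 .
\]

Let $F$ vanish for $x<0$. Put $E=e^{-x/2}\one_{x\ge0}$ and $F^\sharp(x,a)=\frac12\int_x^\infty e^{-(y-x)/2}F(y,a)\,dy$. Comparing Fourier multipliers shows that $\avg{F,(I-J)F}=\|F-F^\sharp\|^2$. The region $x<0$ alone contributes $\int F^\sharp(0,a)^2\rho(da)\ge\frac14\avg{F,E}^2$. Hence, for $p<p_c$,
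\[
\avg{F,(I-pT)F}\ge\tfrac18\avg{F,E}^2 .
\]
Let $T_+$ be $T$ restricted to $x\ge0$, and take $F=(I-pT_+)^{-1}E$. Summing the mean generation sizes gives $\avg{F,E}=\chi(p)$, so the inequality reads $\chi\ge\chi^2/8$. The case $p=p_c$ follows by monotone convergence. \qed

\section{The exact singularity}\label{exact}

\subsection{Regular kernels}

Call a process \emph{regular} if
\[
h(y;a,b)\asymp\alpha(a)\beta(b)h_0(y),
\]
where $\alpha,\beta>0$ have finite moments of some order $2+\eta>2$, and $0<\int(1+y^2)h_0(y)\,dy<\infty$. No assumption on ageing is made.

Put $\zeta=\alpha+\beta$. For $f\ge0$, both components of $M(K)^2f$ are comparable to $\zeta\,(\avg{\alpha f_1}+\avg{\beta f_2})$. Birkhoff's theorem \cite{Birkhoff} states that a positive kernel having a power comparable to a rank-one kernel has a positive eigenfunction. Thus $M(K)\varphi=\Lambda\varphi$ with $\varphi_1\asymp\varphi_2\asymp\zeta$.

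The operator $QF=M(A)(\varphi F)/(\Lambda\varphi)$ is a Markov kernel. It moves a state $(x,e)$, with $e\in\Omega\times\{1,2\}$, to a state $(x+Y,e')$. The chain of the $e$'s satisfies Doeblin's condition in two steps. Let $\sigma^2$ be the limit of $\mathrm{Var}(Y_1+\dots+Y_k)/k$ for the stationary chain.

\begin{theorem}\label{sharp}
For a regular process with $\Lambda>1$, we have $p_c=1/\Lambda$, $0<\sigma<\infty$, and
\[
\ln S\bigl((1+\eps)p_c\bigr)\sim-\frac{\pi\sigma}{\sqrt{8\eps}}\qquad(\eps\downarrow0).
\]
\end{theorem}

\begin{proof}
We have $w_k\asymp\Lambda^k$, so $p_c=1/\Lambda$ by Lemma~\ref{thr}. Uniformly in the initial state, the joint law of $Y$ and the next hidden variable $a'$ is at most
\begin{equation}\label{dom}
C\,h_0(|y|)\,dy\;\zeta(a')^2\rho(da').
\end{equation}

\emph{The walk has no drift.} The pair $\varphi^*=(K^*\varphi_2,K\varphi_1)$ satisfies $\varphi_1^*+r\varphi_2^*=\Lambda\varphi_2$ and $\varphi_1^*+\varphi_2^*=\Lambda\varphi_1$. It is therefore a left eigenfunction of $M(K)$, and the stationary law is proportional to $\varphi^*\varphi\,\rho$. Under this law the steps $+y$ and $-y$ have the same density, proportional to $\iint\varphi_1(a)h(y;a,b)\varphi_2(b)\,\rho(da)\rho(db)$.

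By Doeblin's condition, the Poisson equation has a bounded solution for every bounded centred function. So there are bounded functions $c_1,c_2$ such that $D=Y+c_1(e')-c_1(e)$ obeys
\[
\E_eD=0,\qquad\E_e\bigl[D^2+c_2(e')\bigr]-c_2(e)=\sigma^2 .
\]
Here $\sigma^2$ is the stationary mean of $D^2$, which is the limiting variance defined above. It is positive because, given $e$ and $e'$, the step $Y$ has a density.

\emph{Trial functions.} Let $\psi$ be bounded with three bounded derivatives, and put
\[
\Psi(x,e)=\psi(v)+\frac{c_2(e)}{2L^2}\psi''(v),\qquad v=\frac{x+c_1(e)}L .
\]
Then $\Psi=\psi(x/L)+O(1/L)$. One step changes $v$ by $D/L$, and $D^2$ is uniformly integrable by Eq.~(\ref{dom}). Fix $\ell>0$ and let $L=\ell\sigma/\sqrt{2\eps}$. Taylor's formula gives, uniformly in $(x,e)$ as $\eps\to0$,
\begin{equation}\label{taylor}
(1+\eps)Q\Psi-\Psi=\frac{\sigma^2}{2L^2}\Bigl[(\psi''+\ell^2\psi)(x/L)+o(1)\Bigr].
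\end{equation}

\emph{Upper bound.} Let $\ell<\ell'<\pi$. Take $\psi(v)=\cos[\ell'(v-\frac12)]$ on $[0,1]$, extended so that $\inf\psi>0$. By Eq.~(\ref{taylor}), $pM(A)(\varphi\Psi)\le(1-cL^{-2})\varphi\Psi$ for $0\le x\le L$.

Let $\tau$ be the supremum of $g/(\varphi\Psi)$ over this window. It is finite, since $g\le M(K)\one\le C\varphi$. The part of $g$ with $x>L$ contributes at most $Ce^{-L/2}\varphi$ to $pM(A)g$. So Eq.~(\ref{g}) gives $\tau\le(1-cL^{-2})\tau+Ce^{-L/2}$. Hence $S\le CL^2e^{-L/2}$.

\emph{Lower bound.} Let $\pi<\ell'<\min(\ell,2\pi)$. Take $\psi(v)=\cos[\ell'(v-\frac12)]-\cos(\ell'/2)$ near $[0,1]$, extended so as to be negative and bounded away from zero elsewhere. Then $\psi$ has simple zeros at $0$ and $1$, and $\psi''+\ell^2\psi>0$ on $[0,1]$. For a suitable constant $C_0$ and large $L$, we have $\Psi\le0$ outside $[-C_0,L+C_0]$ and $\Psi\ge1/L$ on $[C_0,C_0+1]$. Put
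\[
F(x,e)=\varphi(e)\,\max\{\Psi(x-C_0,e),0\}\,\one\{\zeta\le L^{3/\eta}\}.
\]
By Eq.~(\ref{dom}), a step violates the cutoff on $\zeta$ with probability $O(L^{-3})$. Taking the positive part can only increase $Q\Psi$. So Eq.~(\ref{taylor}) gives $pM(A)F\ge(1+cL^{-2})F$. The function $F$ vanishes outside $[0,L+2C_0]$ and is at most $CL^{3/\eta}$. Lemma~\ref{sub} now gives $S\ge L^{-C}e^{-L/2}$.

Letting $\ell\to\pi$ in both bounds completes the proof.
\end{proof}

\subsection{Product kernels and optimality}\label{prod}

Suppose that $h=\alpha(a)\beta(b)h_0(y)$ exactly. Under $Q$, the law of the next hidden variable then depends only on the direction of the step. The step lengths are independent copies of a variable $U$ with density proportional to $h_0$.

The numbers $\avg{\alpha\varphi_1}$ and $\avg{\beta\varphi_2}$ form an eigenvector of the matrix
\[
\|h_0\|_1\begin{pmatrix}\avg{\alpha\beta}&\avg{\alpha^2}\\ r\avg{\beta^2}&\avg{\alpha\beta}\end{pmatrix}.
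\]
The directions form a two-state Markov chain that repeats its state with probability $\|h_0\|_1\avg{\alpha\beta}/\Lambda$. Summing its correlations, we find
\begin{equation}\label{product}
\begin{gathered}
\Lambda=\|h_0\|_1\Bigl(\avg{\alpha\beta}+\sqrt{r\avg{\alpha^2}\avg{\beta^2}}\Bigr),\\
\sigma^2=\mathrm{Var}\,U+R\,(\E U)^2,\qquad R=\frac{\avg{\alpha\beta}}{\sqrt{r\avg{\alpha^2}\avg{\beta^2}}}.
\end{gathered}
\end{equation}

Now take $m=\infty$ and $h_0(y)=4\lambda e^{-\lambda y}$, with $\lambda=\omega+1/2$. Use two equally likely hidden values, with $\alpha=(1,\delta)$ and $\beta=(\delta,1)$. Then $\Lambda>1$, and as $\delta\to0$ we have $R\to0$ and $\sigma\to1/\lambda$. The constant of Theorem~\ref{sharp} tends to that of Theorem~\ref{main}, which is therefore optimal.

\subsection{The possible exponents}

\begin{theorem}\label{nu}
Let $\nu>0$. There is a process with no ageing, with $0<p_c<1$, and with $\ln(1/S)\asymp\eps^{-\nu}$ as $\eps\downarrow0$, if and only if $\nu\ge1/2$.
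\end{theorem}

\begin{proof}
Theorem~\ref{main} excludes $\nu<1/2$, and Theorem~\ref{sharp} gives $\nu=1/2$. For $\nu>1/2$, take $m=\infty$, no hidden variables, and $h(y)\propto(6+y)^{-1-1/\nu}$ with $\|h\|_1=1$. There is no ageing, and $p_c=1/2$. The two components coincide, and $pM(A)$ acts as $1+\eps$ times convolution with the probability density $k(y)=h(|y|)/2$.

A step longer than $L$ leaves the window $[0,L]$, and it has probability at least $cL^{-1/\nu}$. Choose $L$ so that $cL^{-1/\nu}=2\eps$. By Eq.~(\ref{g}), the supremum $\tau$ of $g$ on the window obeys $\tau\le(1-\eps)\tau+2e^{-L/2}$. Hence $S\le3e^{-L/2}/\eps$.

For the lower bound, test the convolution on a tent function supported on $[0,L]$. This shows that its top eigenvalue on the window is at least
\[
1-C\int k(y)\min(1,y^2/L^2)\,dy\ge1-C'L^{-1/\nu}.
\]
Choose $L$ so that $C'L^{-1/\nu}=\eps/4$. By the eigenvalue equation, the positive eigenfunction has $\min F/\max F\ge k(L)/k(0)\ge cL^{-3}$ on the window. Lemma~\ref{sub} with $\eta=\eps/2$ gives $S\ge c\,\eps L^{-3}e^{-L/2}$. In both bounds $L\asymp\eps^{-\nu}$.
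\end{proof}

Some restriction on ageing or on regularity is needed for infinite order. Take $m=\infty$ and $\rho(n)=2^{-n}$ for $n\ge1$. Let $h(y;n,n)=4^ne^{-2^ny}$, with no links between different hidden values. Then $K=I$ and $p_c=1/2$.

Let $n$ be least with $\pi^24^{-n}\le\eps/3$. Let $F$ equal $\sin(\pi x)$ for $0\le x\le1$ and hidden value $n$, and zero elsewhere. Equation~(\ref{cos}) with $\xi=\pi$, $L=1$ and $\lambda=2^n$ gives $pM(A)F\ge(1+\eps/2)F$. By Lemma~\ref{sub}, $S\ge c\,\eps^{3/2}$.

\section{Projective networks with dependent links}\label{dep}

Only the links that drive the transition need to be independent. Let $\mathcal B$ be any random graph on the positive integers, and let $\mathcal B_N$ be its restriction to the first $N$ nodes. It may be clustered or spatial, and it may be grown by any rule.

Record a component $i_1<\dots<i_k$ of $\mathcal B_N$ as the point $(i_1/N,\dots,i_k/N)$, with mass $1/N$. We assume that for each $k$ the resulting measure converges weakly, in probability, to a deterministic measure $\mu_k$. We also assume $\sum_kk\,\mu_k([0,1]^k)=1$, so that the clusters of $\mathcal B$ are finite in the limit.

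Now add to each pair $i<j$ an independent Poisson number of links with mean $c/j$. Let $S(c)$ be the limiting fraction of nodes in the largest component, and let $c_*=\sup\{c:S(c)=0\}$.

\begin{theorem}\label{arb}
Under these assumptions $c_*\le1/4$. If $c_*>0$, then for $0<\eps\le1/9$,
\[
S\bigl((1+\eps)c_*\bigr)\le400\,\eps^{-3/2}e^{-\pi/\sqrt\eps}.
\]
\end{theorem}

\begin{proof}
\emph{Reduction.} Contract each component of $\mathcal B_N$ to a point. The result is an inhomogeneous random graph with type measure $\mu=\sum_k\mu_k$ and kernel $c\sum_{s\in C,\,t\in C'}1/\max(s,t)$. This kernel is positive and almost everywhere continuous, and its integral gives the limiting number of added links.

Let $(Vf)(C)=\sum_{s\in C}f(s)$, and let $T$ have kernel $1/\max(s,t)$ on $(0,1]$. Our assumptions give $\int Vf\,d\mu=\int_0^1f$. By Ref.~\cite{BJR}, the giant component contains a fraction $u(C)$ of the vertices of type $C$, where $u$ is the largest solution of $u=1-\exp(-cVTV^*u)$. Moreover $u\ne0$ exactly when $c\|VTV^*\|>1$. The function $\bar u=V^*u$ thus satisfies
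\[
0\le\bar u\le1,\qquad\bar u\le c\,V^*V\,T\bar u,\qquad S=\int_0^1\bar u .
\]

Pass to logarithmic ages by the isometry $f\mapsto e^{-x/2}f(e^{-x})$. Then $T$ becomes $4J$ restricted to $x\ge0$, where $J=J_{1/2}$. The kernel of $V^*V$ becomes the measure $\Gamma$ given by
\[
\Gamma(F)=\int\mu(dC)\sum_{s,t\in C}(st)^{-1/2}F\bigl(\ln\tfrac1s,\ln\tfrac1t\bigr).
\]

\emph{Projectivity.} Put $\Gamma_w(F)=\Gamma\bigl(F(\cdot-w,\cdot-w)\bigr)$. Two nodes connected in $\mathcal B_N$ remain connected in $\mathcal B_{N'}$, where $N'=\lceil e^wN\rceil$ and $w>0$. Count such pairs with a continuous compactly supported weight $F\ge0$, using only components of $\mathcal B_N$ of size at most $k$. The pairs whose component in $\mathcal B_{N'}$ has more than $k'$ nodes contribute, in the limit, an amount that vanishes as $k'\to\infty$. Letting $N$, $k'$ and $k$ tend to infinity in turn gives $\Gamma(F)\le\Gamma_w(F)$.

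So $\Gamma_w$ increases to a measure $\Gamma_\infty$ that is invariant under diagonal shifts. If it is locally finite, it is the kernel of convolution with a symmetric measure $G$. Let $\Xi$ be the mass of $G$, and put $\Xi=\infty$ if $\Gamma_\infty$ is not locally finite. The terms that pair a node with itself give $\Xi\ge1$.

\emph{The threshold.} The operator $T$ is positive semidefinite, with norm at most $4$. Restricting $V$ to components of size at most $k$ and letting $k\to\infty$, we get for $f\ge0$
\[
\|VTV^*\|\ge\frac{\|VTf\|^2}{\avg{f,Tf}}\ge\frac{\|VTf\|^2}{4\|f\|^2}.
\]
Let $f$ correspond to $\one_{[w,w+L]}$ and let $w\to\infty$. The right side tends to
\[
\frac4L\iint(J\one_{[0,L]})(x)\,(J\one_{[0,L]})(y)\,\Gamma_\infty(dx,dy).
\]
By Fatou's lemma, its lower limit as $L\to\infty$ is at least $4\Xi$. Hence $c_*\le1/(4\Xi)$.

Suppose that $c_*>0$, so that $\Xi<\infty$. The transform $g$ of $\bar u$ satisfies $0\le g\le e^{-x/2}\one_{x\ge0}$ and $g\le4c\,G*Jg$. Taking $L^2$ norms shows that $g=0$ when $4c\,\Xi<1$. So $c_*=1/(4\Xi)$.

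\emph{The bound.} Since $(1+4\xi^2)^{-2}\le(1+8\xi^2)^{-1}$, we have $\|Jf\|_2^2\le\avg{f,J_\lambda f}$ with $\lambda=1/\sqrt8$. Choose $q$ and $L$ by Eq.~(\ref{choice}) for this $\lambda$, and let $z=(1+\eps)/\sqrt{1+q}$. By Lemma~\ref{window}, the norm $n$ of $g$ on $[0,L]$ obeys $n\le zn+(1+\eps)e^{-L/2}$. With Eq.~(\ref{gap}),
\[
S\le n+e^{-L}\le\frac{\sqrt{1+q}}{1-z}\,e^{-L/2}\le\tfrac12(3/2)^{3/2}e^{\pi+2\sqrt2}\,\eps^{-3/2}e^{-\pi/\sqrt\eps}.
\]
The numerical constant is less than $400$.
\end{proof}

The constant $\pi$ is attained when $\mathcal B$ has no links \cite{Riordan}.

\section{Application to specific models}\label{apps}

\subsection{The process of Kartun-Giles et al.}

The process of Ref.~\cite{KG} has $m=\infty$ and $p_{ij}=\theta_i\theta_j/\sum_{l<j}\theta_l$, where $\theta>0$ and $\avg\theta<\infty$. The law of large numbers gives Eq.~(\ref{lim}) with $\kappa=ab/(\avg\theta t)$. There is no ageing, and $h=ab\,e^{-y/2}/\avg\theta$.

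Lemma~\ref{thr} gives $p_c=\min\{1,\avg\theta/(4\avg{\theta^2})\}$. If $p_c<1$ and $\theta$ has a finite moment of order above two, then Eq.~(\ref{product}) gives $\sigma^2=8$, and
\[
\ln S\sim-\pi/\sqrt\eps .
\]
This holds for every power law with $\gamma>3$. The process thus percolates at half the link density needed by its associated uncorrelated ensemble, and its leading singularity does not depend on $\gamma$.

\subsection{Preferential attachment with fixed outdegree}

Let each new node attach $m\ge2$ links, one after another, to older nodes chosen with probability proportional to their current degree plus $\delta>0$. The degree exponent is $3+\delta/m$. By the P\'olya urn representation \cite{BBCS}, this network has the form of Sec.~\ref{terms} with
\[
p_{ij}=m\psi_i\prod_{i<l<j}(1-\psi_l),\qquad\psi_1=1,\qquad\psi_i=\frac{\theta_i}{\theta_i+\theta_i'}\quad(i\ge2).
\]
Here $\theta_i$ and $\theta_i'$ are independent Gamma variables with shapes $m+\delta$ and $(2i-3)m+(i-1)\delta$.

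Put $\tau=(m+\delta)/(2m+\delta)$. Almost surely $i\psi_i/\theta_i\to1/(2m+\delta)$, and the product equals $(i/j)^\tau(1+o(1))$ uniformly for $\eta N\le i<j\le N$, for each $\eta>0$. The total masses also agree, so Eq.~(\ref{lim}) holds with
\[
\kappa=\frac{ma}{2m+\delta}\,s^{\tau-1}t^{-\tau}.
\]
This is a product kernel with $h_0(y)=e^{-(\tau-1/2)y}$. Equation~(\ref{product}) recovers the threshold of Ref.~\cite{HHR},
\[
p_c=\frac{\delta}{2\bigl[m(m+\delta)+\sqrt{m(m-1)(m+\delta)(m+\delta+1)}\bigr]},
\]
and Theorem~\ref{sharp} gives the size of the giant component:
\[
\ln S\sim-\frac{\pi(2m+\delta)}{\delta\sqrt{2\eps}}\left[1+\sqrt{\frac{m(m+\delta)}{(m-1)(m+\delta+1)}}\right]^{1/2}.
\]

\subsection{Spatial networks with shortcuts}

A planar random geometric graph whose nodes are labelled by distance from the origin is projective \cite{KO}. Below its own percolation threshold, it satisfies the assumptions of Theorem~\ref{arb} by the ergodic theorem. The nodes of one cluster have asymptotically equal ages, so $\Xi$ is the mean cluster size, which is finite \cite{MR}. Random shortcuts added during growth therefore produce a transition of infinite order at $c_*=1/(4\Xi)$.

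\subsection{The Ising model}

An infinite-order transition was also found by physical arguments for the Ising model on a growing network \cite{BCD}. Consider the ferromagnetic model on the tree of Lemma~\ref{local}, with plus boundary conditions, and let $p$ be the hyperbolic tangent of the coupling. The magnetization $\mathfrak m$ at the root of a subtree is related to those of its children by $\mathfrak m=\tanh\sum_i\mathrm{artanh}(p\,\mathfrak m_i)$.

For $x,y\in[0,1]$ we have $x+y-xy\le(x+y)/(1+xy)\le x+y$. Hence
\[
1-\prod_i(1-p\,\mathfrak m_i)\le\mathfrak m\le\sum_ip\,\mathfrak m_i .
\]
By induction on the depth, the first inequality shows that the mean magnetization is at least $S(p)$. The second shows that the means conditioned on the type satisfy Eq.~(\ref{g}). Theorems~\ref{main}(a), \ref{sharp} and \ref{nu} therefore hold with this magnetization in place of $S$.

\section{Conclusions}\label{concl}

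Projectivity has a macroscopic consequence that the choice of hidden variables cannot remove. For the processes defined in Sec.~\ref{terms}, bounded ageing and a positive threshold force a percolation transition of infinite order, with a bound that depends only on the ageing exponent. The familiar power $\eps^{-1/2}$ is the extreme case of this bound, and it is the actual behaviour of every regular process with $0<p_c<1$. A projective null model can thus be close to an equilibrium ensemble in entropy, as in Ref.~\cite{KG}, and still differ from it completely in its predictions near the threshold.

Copying and nonlinear attachment rules enter our results only as the base network of Theorem~\ref{arb}. We have not treated bond percolation on the links of such networks themselves. Whether the universal bound extends to them remains open.

\end{document}
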